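\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Conditional modes without smoothness]{Conditional modes without smoothness: a finite sample theory under linear quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study conditional modes when the conditional quantiles are linear in $p$ regressors and nothing else is known about the outcome. We construct an estimator that recovers the conditional probability of every interval, however short, at every interior design point, as accurately as an empirical distribution of about $n/(\log n)^{p+1}$ observations drawn at that point. The bound holds in finite samples and requires no outcome density, smoothness or moments. It yields a confidence band for the conditional mode that is valid simultaneously over a continuum of design points under unimodality alone. Up to logarithmic factors in the sample size, the band is optimal for each individual distribution, and at sharp peaks it shrinks faster than $n^{-1/2}$. We also treat multiple local modes in finite mixtures of quantile regression models. The main tool is a moment identity that takes two guesses of an unknown slope and holds when either one is correct.
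\end{abstract}

\maketitle

\section{Introduction}

Modal regression describes the most likely value of an outcome $Y$ given regressors $X$. It is most useful for skewed, heavy tailed or sharply peaked outcomes. The mode depends on the conditional distribution at small scales, so one must estimate the conditional probabilities of short intervals at a design point where there are typically no observations.

Kernel methods \cite{Chen} use observations with nearby regressors, and their rates deteriorate with the dimension. Linear modal regression \cite{Lee,KS,YL} assumes that the mode itself is linear. Ota, Kato and Hara \cite{OKH} proposed to assume instead that the conditional quantiles are linear, and to minimize a spacing of the regression quantiles of \cite{KB}. They obtained a Chernoff limit at a dimension free rate close to $n^{-1/4}$, and they left open confidence bands over a continuum of design points and multiple local modes. Zhang, Kato and Ruppert \cite{ZKR} improved the rate to $n^{-2/7}$ by smoothing and justified bootstrap intervals over a growing number of design points. Finn and Horta \cite{FH} obtained rates that are uniform in the bandwidth. These results are asymptotic. They assume that the conditional density is smooth at all design points, and that the peak is quadratic.

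In this paper we ask what linearity of the quantiles delivers by itself. Let $P_x$ be the law of $Y$ given $X=x\in\R^p$. If we could draw $n$ observations directly from $P_x$, their empirical distribution would estimate $\sqrt{P_x(I)}$ with error $O(\sqrt{\log n/n})$, uniformly over intervals $I$ and whatever $P_x$ is. This fact underlies multiscale inference on modes in one sample. We show that it survives conditioning on regressors. We construct an estimator $\hat P_x$ such that, in \emph{every} linear quantile regression model, with probability at least $1-\alpha$,
\[
\sup_{x\in\mathcal X_0}\ \sup_{I}\ \Big|\sqrt{\hat P_x(I)}-\sqrt{P_x(I)}\Big|
\le C\sqrt{\frac{(\log n)^{p+1}\log(n/\alpha)}{n}} .
\]
Here $\mathcal X_0$ is a set around which the design density is bounded below, and $C$ depends only on the design.

Three consequences follow. First, we obtain a finite sample confidence band for the modal function over all of $\mathcal X_0$, with no bandwidth to select. Second, the band is optimal at each distribution up to logarithms. It retains only values that no valid procedure could reliably exclude from about $n/(\log n)^{p+3}$ direct draws from $P_x$. At a peak of unknown order $\gamma>0$ its length is at most $n^{-1/(2\gamma+1)}$ up to logarithms. Third, the construction extends to finite mixtures of linear quantile models and gives simultaneous inference on local modes, without estimating the components.

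Our use of interval probabilities follows the one sample multiscale methods of D\"umbgen and Walther \cite{DW}. Adaptive mode estimation in one sample is studied in \cite{AQZ}. Benchmarks attached to an individual distribution appear in \cite{DL,CLX}. The comparison of interval statistics with Hellinger distance at a logarithmic cost appears in \cite{PJL,CV}. In quantile regression, \cite{CHJ} give finite sample inference on the coefficients at a given level, and \cite{Portnoy} gives a fine Gaussian approximation to the regression quantile process under smoothness conditions. We know of no earlier bound for conditional probabilities that holds at all scales without regularity conditions on the outcome.

The technical obstacle is the following. An observation is informative about $P_x$ because it can be moved to $x$ along its quantile hyperplane. But slopes can in general be estimated only to order $n^{-1/2}$, whereas we need to resolve intervals of probability close to $1/n$. Without smoothness, the effect of a wrong slope cannot be controlled by a Bahadur representation. We avoid estimating the slope. We construct a moment that takes two guesses and returns $P_x(I)$ if either guess is correct, however wrong the other is. The true slope is then a saddle point of a zero sum game whose value is $P_x(I)$, and this value can be estimated well even when the saddle point cannot.

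Section \ref{sec:setup} gives the identity and the estimator. Section \ref{sec:main} states the main results, and Section \ref{sec:disc} discusses their limitations. The Appendix contains the proofs.

\section{Setup and estimator}\label{sec:setup}

We observe i.i.d.\ copies $(Y_i,X_i)$, $i=1,\dots,n$, of $(Y,X)\in\R\times\R^p$, where $n\ge3$ and
\begin{equation}\label{eq:model}
Y=Q_X(U),\qquad Q_x(\tau)=\beta_0(\tau)+x^\top\beta(\tau),\qquad U\sim U(0,1)\text{ independent of }X .
\end{equation}
Let $\mathcal X$ be the support of $X$, let $P_x$ be the law of $Q_x(U)$, and let $\mathcal X_0$ be a compact set of design points of interest.

\begin{assumption}\label{as}
(i) For every $x\in\mathcal X$, the map $\tau\mapsto Q_x(\tau)$ is nondecreasing.
(ii) For a known $c_0>0$, the law of $X$ dominates $c_0$ times Lebesgue measure on $\mathcal N=\mathcal X_0+[-1,1]^p$.
\end{assumption}

Condition (i) says that $Q_x$ is a conditional quantile function. The laws $P_x$ may be discrete or singular. In Condition (ii), any fixed size of cube can be obtained by rescaling $X$. Additional discrete regressors can be handled cell by cell.

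\subsection{A moment identity}

Fix $x\in\mathcal X_0$ and an interval $I=(y_1,y_2]$ of length $|I|\in(0,\infty)$. The letter $I$ always denotes an interval of this form. A \emph{tube} is a pair of slopes $T=(b_1,b_2)\in\R^p\times\R^p$ with $\|b_2-b_1\|_1\le|I|$. Its section at $x+v$ and its mass are
\[
T(v)=(y_1+b_1^\top v,\ y_2+b_2^\top v],\qquad
R(T)=\int G(v)P_{x+v}(T(v))\,dv,
\]
where $G(v)=\prod_{l=1}^p(1-|v_l|)_+$.

Fix an integer $J\ge2$; we take $J=2$ except for mixtures. Put $M=\lceil\log n\rceil$, $\kappa=1/(8pJ)$ and $\lambda=\pi M/\kappa$, and define
\[
k(t)=\frac{\sin 4t}{\pi t}\,\frac{\sin t}{t}\Big(\frac{\sin(t/M)}{t/M}\Big)^{M},\qquad
w(v)=\prod_{l=1}^p\lambda k(\lambda v_l),\qquad W(v)=w(v)\one\{\|v\|_\infty\le\kappa\}.
\]
The support of $W$ does not shrink with $n$.

Take tubes $T_j=(b_{j1},b_{j2})$, $j=1,\dots,J$. For a nonempty $S\subset\{1,\dots,J\}$ and displacements $\mathbf v=(v_j)_{j\in S}$ in $\R^p$, let
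\[
T_S(\mathbf v)=\Big(y_1+\sum_{j\in S}b_{j1}^\top v_j,\ \ y_2+\sum_{j\in S}b_{j2}^\top v_j\Big].
\]
This is the interval reached from $I$ by moving through $v_j$ with the slopes of $T_j$, for each $j\in S$. Define
\[
\Psi_S=\int P_{x+\sum_{j\in S}v_j}\big(T_S(\mathbf v)\big)\prod_{j\in S}W(v_j)\,dv_j,\qquad
\Psi(T_1,\dots,T_J)=\sum_{S\ne\emptyset}(-1)^{|S|+1}\Psi_S .
\]
For $J=2$ this reads $\Psi=\Psi_{\{1\}}+\Psi_{\{2\}}-\Psi_{\{1,2\}}$.

\begin{proposition}[One correct guess suffices]\label{prop}
Under Assumption \ref{as}, there is a tube $T_0$ such that $R(T_0)=P_x(I)$ and
\[
|\Psi(T_1,\dots,T_J)-P_x(I)|\le C/n\qquad\text{whenever }T_0\in\{T_1,\dots,T_J\},
\]
where $C$ depends only on $p$ and $J$.
\end{proposition}

\subsection{The estimator}

To estimate $\Psi_S$ we split each $X_i-x$ at random into $|S|$ displacements. Draw $V_{ij}$, $i\le n$, $j\le J$, from the density $|W|/\|W\|_1$, independently of each other and of the data. Put $Z_i=(X_i,V_{i1},\dots,V_{iJ})$, and write $z=(x',v_1,\dots,v_J)$ for a generic value. Let $\Pi$ be the product of Lebesgue measure on $\mathcal N$ and the law of $(V_{i1},\dots,V_{iJ})$.

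Given $S$, let $l=\min S$. Define $\mathbf v^S(z)=(v_j^S)_{j\in S}$ by $v^S_j=v_j$ for $j\ne l$ and $v_l^S=x'-x-\sum_{j\in S\setminus\{l\}}v_j$. Set
\[
g_{x,S}(z)=W(v_l^S)\prod_{j\in S\setminus\{l\}}\big(\|W\|_1\sgn W(v_j)\big).
\]
A change of variables gives
\begin{equation}\label{eq:rep}
\Psi_S=\int g_{x,S}(z)\,P_{x'}\big(T_S(\mathbf v^S(z))\big)\,\Pi(dz).
\end{equation}

Next we reweight the design so that it resembles $\Pi$. Let $\mathcal G$ consist of the functions $z\mapsto G(x'-x)$ and the positive and negative parts of $g_{x,S}/\|g_{x,S}\|_\infty$, for all $x\in\mathcal X_0$ and all $S$. Let $\mathcal E$ consist of the sets $\{z:\ell_1(z)<0\le\ell_2(z)\}$ with $\ell_1,\ell_2$ affine. Choose $\omega\in[0,1/(c_0n)]^n$, as a function of $Z_1,\dots,Z_n$ only, to minimize
\begin{equation}\label{eq:weights}
\sup_{g\in\mathcal G,\,E\in\mathcal E}\Big|\Big(\sum_i\omega_ig(Z_i)\one_E(Z_i)\Big)^{1/2}-\Big(\int_Eg\,d\Pi\Big)^{1/2}\Big| .
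\end{equation}
The sample versions of $R$ and $\Psi_S$ are
\[
\hat R(T)=\sum_i\omega_iG(X_i-x)\one\{Y_i\in T(X_i-x)\},\qquad
\hat\Psi_S=\sum_i\omega_ig_{x,S}(Z_i)\one\{Y_i\in T_S(\mathbf v^S(Z_i))\},
\]
and $\hat\Psi=\sum_{S\neq\emptyset}(-1)^{|S|+1}\hat\Psi_S$. Fix $\alpha\in(0,1)$ and put
\[
\eps_n=\sqrt{(\log n)^{p+1}\log(n/\alpha)/n}.
\]
With $J=2$, our estimator is
\begin{equation}\label{eq:est}
\hat P_x(I)=\hat R(\hat T),\qquad\text{where $\hat T$ minimizes}\quad
D(T)=\max_{T'}\frac{|\hat\Psi(T,T')-\hat R(T)|}{\{\hat R(T)+\hat R(T')+\eps_n^2\}^{1/2}} .
\end{equation}
The extrema are attained because $\hat R$ and $\hat\Psi$ take finitely many values. Thus $\hat P_x(I)$ is a weighted count of the observations between two hyperplanes. It need not be additive in $I$.

\begin{remark}[Origins of the ingredients]
The function $k$ is a flat-top kernel \cite{PR}, built by the repeated convolution device in \cite[Section 1.3]{Hor}. The alternating sum defining $\Psi$ is a Boolean sum, as in blending interpolation \cite{Gordon}. Viewing \eqref{eq:model} as a distribution on hyperplanes is standard in random coefficient regression \cite{BFH}. The weights are balancing weights in the spirit of \cite{HW}, and \eqref{eq:est} resembles the selection rules of \cite{Yat,BBS}. The new ingredients are Proposition \ref{prop} and the variance bound \eqref{eq:geom} in the Appendix.
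\end{remark}

\section{Finite sample theory}\label{sec:main}

\subsection{Conditional probabilities at all scales}

The following is our main result.

\begin{theorem}[Uniform bound without smoothness]\label{thm:main}
Under Assumption \ref{as}, there is a constant $C_1\ge1$, depending only on $p$ and $c_0$, such that with probability at least $1-\alpha$,
\begin{equation}\label{eq:main}
\Big|\sqrt{\hat P_x(I)}-\sqrt{P_x(I)}\Big|\le C_1\eps_n\qquad\text{for all }x\in\mathcal X_0\text{ and all }I .
\end{equation}
\end{theorem}

An interval of conditional probability $q$ is therefore estimated with error $O(\eps_n\sqrt q+\eps_n^2)$. Up to logarithms this is the binomial error $\sqrt{q/n}+1/n$. Note that $x\mapsto P_x(I)$ need not even be continuous.

\begin{remark}[A nonsingular design is not enough]
The smooth theory in \cite{OKH} needs no design density, but Condition (ii) cannot be replaced by nonsingularity of the Gram matrix. Let $X=\pm1$ with equal probabilities, and let $Q_x$ interpolate linearly between $Q_{-1}(\tau)=\one\{\tau>1/2\}$ and $Q_1(\tau)=\one\{\tau>1/2+t\}$. Then $P_0((1/4,3/4])=t$. The cases $t=0$ and $t=c/\sqrt n$ cannot be reliably distinguished when $c$ is small. So at $x=0$ no estimator has error of smaller order than $n^{-1/4}$ in the sense of \eqref{eq:main}.
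\end{remark}

\subsection{Inference on the conditional mode}

Call a law \emph{unimodal about $t$} if it has a density that is nondecreasing on $(-\infty,t)$ and nonincreasing on $(t,\infty)$. The density may be unbounded, discontinuous or flat.

Put $\Delta_n=C_1\eps_n$. On the event \eqref{eq:main}, the average density $P_x(I)/|I|$ lies between
\[
\underline f_x(I)=\frac{(\hat P_x(I)^{1/2}-\Delta_n)_+^2}{|I|}\qquad\text{and}\qquad
\overline f_x(I)=\frac{(\hat P_x(I)^{1/2}+\Delta_n)^2}{|I|}.
\]
Write $I\preceq I'$ if $\inf I\le\inf I'$ and $\sup I\le\sup I'$. Our confidence band is $[\underline m(x),\overline m(x)]$, where
\begin{align*}
\underline m(x)&=\sup\{\inf I:\ I\preceq I',\ \overline f_x(I)<\underline f_x(I')\},\\
\overline m(x)&=\inf\{\sup I':\ I\preceq I',\ \underline f_x(I)>\overline f_x(I')\}.
\end{align*}
Any point of this interval can serve as an estimate of the mode.

Let $H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and define
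\[
\mathcal M(\mu,r)=\{t\in\R:\ H(\mu,\nu)\le r\text{ for some $\nu$ unimodal about }t\}.
\]
In particular $\mathcal M(\mu,0)$ is the set of modes of a unimodal law $\mu$.

\begin{theorem}[Validity and optimality at each distribution]\label{thm:mode}
Suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item[(a)] On the event \eqref{eq:main}, for every $x\in\mathcal X_0$ at which $P_x$ is unimodal,
\[
\mathcal M(P_x,0)\subset[\underline m(x),\overline m(x)]\qquad\text{and}\qquad
(\underline m(x),\overline m(x))\subset\mathcal M\big(P_x,\,10\Delta_n\sqrt{\log n}\big).
\]
\item[(b)] Fix $x\in\mathcal X_0$ and the law of $X$. Let $\mathcal C$ be a confidence set computed from $N$ copies of $(Y,X)$, or from $N$ direct draws from $P_x$. Suppose that $\Prob(t\in\mathcal C)\ge1-\alpha$ in every model satisfying Assumption \ref{as} in which $P_x$ is unimodal with unique mode $t$. Then in every model satisfying Assumption \ref{as}, and for every $\varrho>0$,
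\[
\Prob(t\in\mathcal C)\ge1-\alpha-\varrho\qquad\text{for all }t\in\mathcal M(P_x,\varrho/\sqrt N).
\]
\end{enumerate}
\end{theorem}

For fixed $\alpha$ and $\varrho$, the radii in (a) and (b) agree when $N\asymp n/(\log n)^{p+3}$. The lower bound holds at every distribution, not only in the worst case.

Say that a density $f$ has a \emph{peak of order $\gamma>0$} at $m$ if, for positive constants $L,c_1,c_2,r_0$,
\begin{equation}\label{eq:peak}
f(m)\le L,\qquad c_1|y-m|^\gamma\le f(m)-f(y)\le c_2|y-m|^\gamma\quad\text{for }|y-m|\le r_0 .
\end{equation}

\begin{corollary}[Adaptation to the peak]\label{cor:rate}
On the event \eqref{eq:main}, for every $x\in\mathcal X_0$ at which $P_x$ is unimodal about a peak of order $\gamma$,
\[
\overline m(x)-\underline m(x)\le C'\eps_n^{2/(2\gamma+1)},
\]
provided the right side is at most $r_0$. Here $C'$ depends only on $C_1,\gamma,L,c_1,c_2$.
\end{corollary}

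For $\gamma<1/2$ the band shrinks faster than $n^{-1/2}$. Nothing is assumed about the shape of $P_{x'}$ for $x'\ne x$.

\begin{remark}[Smooth densities]
At a quadratic peak the length is $n^{-1/5}$ up to logarithms. By Theorem \ref{thm:mode}, faster rates require restricting the class of models, and \eqref{eq:main} also supplies them. Suppose that the density $f$ of $P_x$ and its first three derivatives are bounded by a known $L$. Let $\tilde f$ be any density with the same bounds whose law satisfies \eqref{eq:main} in place of $P_x$. Then $|\int_I(f-\tilde f)|\le4\Delta_n\sqrt{L|I|}$ for all $I$. Moreover
\[
f'(y)=h^{-2}\{P_x((y,y+h])-P_x((y-h,y])\}+O(h^2),
\]
and likewise for $\tilde f$. Taking $h=\eps_n^{2/7}$ gives $\|\tilde f'-f'\|_\infty=O(\eps_n^{4/7})$. At a well separated mode with $f''<0$, this recovers the $n^{-2/7}$ rate of \cite{ZKR} up to logarithms.
\end{remark}

\subsection{Mixtures and multiple local modes}

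Several local modes typically arise when the population consists of groups with different, possibly crossing, regression planes. The overall conditional quantiles are then nonlinear in general. We therefore weaken Condition (i) to:
\begin{enumerate}
\item[(i$_K$)] The interval $(0,1)$ can be partitioned into at most $K$ intervals, on each of which $\tau\mapsto Q_x(\tau)$ is nondecreasing for all $x\in\mathcal X$.
\end{enumerate}
This covers every mixture of $K$ linear quantile regression models with constant mixing probabilities. Examples are mixtures of linear regressions with arbitrary unknown error laws. Take $J=2K$ and define
\[
\tilde P_x(I)=\min_{T_1,\dots,T_K}\ \max_{T_{K+1},\dots,T_{2K}}\hat\Psi(T_1,\dots,T_{2K}).
\]

\begin{theorem}[Mixtures]\label{thm:mix}
Under Conditions (i$_K$) and (ii), there is a constant $C_2$, depending only on $p,c_0,K$, such that with probability at least $1-\alpha$,
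\begin{equation}\label{eq:mix}
|\tilde P_x(I)-P_x(I)|\le C_2\Big\{\eps_n\sup_T\sqrt{R(T)}+\eps_n^2\Big\}\qquad\text{for all }x\in\mathcal X_0\text{ and all }I .
\end{equation}
Here $R(T)\le1$ always, and $R(T)\le L|I|$ if the laws $P_{x'}$, $x'\in\mathcal N$, have densities bounded by $L$.
\end{theorem}

No separation or identifiability of the components is required.

Suppose now that these densities are continuous and bounded by a known $L$, and put $e(r)=C_2(\eps_n\sqrt{Lr}+\eps_n^2)$. Given disjoint intervals $I_-\preceq I_0\preceq I_+$ of common length $r$, we \emph{flag} their convex hull at $x$ if
\[
\tilde P_x(I_0)>\max\{\tilde P_x(I_-),\tilde P_x(I_+)\}+2e(r).
\]

\begin{corollary}[Local modes]\label{cor:local}
On the event \eqref{eq:mix}, the following hold for all $x\in\mathcal X_0$. Every flagged interval contains a local maximum of the density of $P_x$. Every peak of order $\gamma$ lies in a flagged interval of length at most $C''\eps_n^{2/(2\gamma+1)}$, provided this number is at most $r_0$. Here $C''$ depends only on $C_2$ and the constants in \eqref{eq:peak}.
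\end{corollary}

In particular, the largest number of disjoint flagged intervals is a lower confidence bound for the number of local modes, valid simultaneously in $x$.

\section{Discussion}\label{sec:disc}

Linearity of the conditional quantiles, with no further assumption on the outcome, reduces inference on conditional modes to the one sample problem at a logarithmic cost. The reduction holds in finite samples, at all scales and at all interior design points simultaneously.

The results describe what is statistically possible, and we do not claim that the procedure is practical. The constants can be traced through the proofs but are large. They and the power of $\log n$ grow with $p$. The search over tubes is nonconvex, so the computational advantage of \cite{OKH} is lost. We do not know whether \eqref{eq:main} holds with $\sqrt{\log n/n}$ in place of $\eps_n$, nor what is attainable on the boundary of the design.

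\appendix
\section{Proofs}

\subsection{Preliminaries}

Below, $C$ and $c$ are positive constants that depend only on $p,c_0,J$ and may change between occurrences. Probabilities involving suprema are outer probabilities where necessary.

We first record properties of the kernel. The last two factors of $k$ form the characteristic function of a continuous random variable $\zeta$ with $|\zeta|\le2$. Hence the Fourier transform of $k$ is $t\mapsto\Prob(|t+\zeta|\le4)$, and the Fourier transform $\mathcal Fw$ of $w$ satisfies
\begin{equation}\label{eq:flat}
\mathcal Fw(\theta)=1\ \text{ if }\|\theta\|_\infty\le2\lambda,\qquad \mathcal Fw(\theta)=0\ \text{ if }\|\theta\|_\infty\ge6\lambda .
\end{equation}
We have $|k(t)|\le\min\{4/\pi,1/(\pi t^2)\}$ and $k(0)=4/\pi$. For $|t|\ge\pi M$ we have $|k(t)|\le\pi^{-M}/(\pi t^2)$. Therefore
\begin{equation}\label{eq:kernel}
\|w\|_1\le C,\qquad\|w-W\|_1\le C/n,\qquad\|W\|_\infty\le CM^p .
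\end{equation}
Fourier inversion gives $|k'|\le6$. Since $k(\pm\pi M)=0$, the function $W/\|W\|_\infty$ is Lipschitz with constant $CM$.

\begin{lemma}[Slopes as a function of the outcome]\label{lem:slope}
Let $x\in\mathcal X_0$. Let $A\subset(0,1)$ be an interval on which $Q_{x'}$ is nondecreasing for every $x'\in\mathcal X$. There is a function $b:\R\to\R^p$ such that $b(Q_x(\tau))=\beta(\tau)$ for $\tau\in A$, and $y\mapsto y+b(y)^\top v$ is nondecreasing for all $v\in\mathcal X-x$. Moreover $\|b(y)-b(y')\|_1\le|y-y'|$.
\end{lemma}

\begin{proof}
The set $\mathcal X-x$ contains $[-1,1]^p$. Monotonicity of $Q_{x+v}$ for all $v$ in this cube gives $\|\beta(\tau')-\beta(\tau)\|_1\le|Q_x(\tau')-Q_x(\tau)|$ on $A$. So $b$ is well defined and Lipschitz on $Q_x(A)$. Extend it by continuity to the closure, linearly across bounded gaps, and as a constant across unbounded gaps. Each step preserves monotonicity of $y+b(y)^\top v$ for $v\in\mathcal X-x$. That monotonicity implies the Lipschitz bound as before.
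\end{proof}

The next lemma is a form of the relative deviation inequality of Vapnik and Chervonenkis (see \cite{Vapnik}). We need it for observations that are not identically distributed.

\begin{lemma}[Relative deviations]\label{lem:vc}
Let $\zeta_1,\dots,\zeta_n$ be independent. Let $\mathcal H$ be a class of $[0,1]$-valued functions whose restriction to any $2n$ points contains a $1/n$-net, in the maximum norm, of size at most $N_0$. Put $\Sigma_f=\sum_if(\zeta_i)$. Then for $t>0$,
\[
\Prob\Big(\sup_{f\in\mathcal H}\big|\sqrt{\Sigma_f}-\sqrt{\E\Sigma_f}\big|>t+4\Big)\le3N_0e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
Compute $\Sigma_f'$ from an independent copy $(\zeta_i')$. Since $\operatorname{Var}\Sigma_f\le\E\Sigma_f$, we have $\E(\sqrt{\Sigma_f'}-\sqrt{\E\Sigma_f})^2\le1$. By Chebyshev's inequality, the probability in question is at most
\[
\tfrac43\,\Prob\Big(\sup_f\big|\sqrt{\Sigma_f}-\sqrt{\Sigma_f'}\big|>t+2\Big).
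\]
Condition on the unordered pairs $\{\zeta_i,\zeta_i'\}$ and pass to a net, which changes each square root by at most $1$. For fixed $f$, the difference $\Sigma_f-\Sigma_f'$ is a Rademacher sum whose squared coefficients add up to at most $\Sigma_f+\Sigma_f'$. If the square roots differ by more than $t$, then $|\Sigma_f-\Sigma_f'|>t(\Sigma_f+\Sigma_f')^{1/2}$. By Hoeffding's inequality this has conditional probability at most $2e^{-t^2/2}$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

The cancellation takes place separately for each quantile hyperplane.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $s\in\R$ and $\theta_1,\dots,\theta_J\in\R^p$, with $\|\theta_j\|_1\le|s|$ for at least one $j$. Then
\[
\Big|\sum_{S\ne\emptyset}(-1)^{|S|+1}\int\one\Big\{s+\sum_{j\in S}\theta_j^\top v_j\le0\Big\}\prod_{j\in S}W(v_j)\,dv_j-\one\{s\le0\}\Big|\le\frac Cn ,
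\]
where $C$ depends only on $p$ and $J$.
\end{lemma}

\begin{proof}
By \eqref{eq:kernel} we may replace $W$ by $w$. Let $\sigma_j$ be the image of the signed measure $w(v)\,dv$ under $v\mapsto\theta_j^\top v$. It has total mass one and Fourier transform $t\mapsto\mathcal Fw(t\theta_j)$. The quantity to be bounded is $|\rho((-\infty,-s])|$, where
\[
\rho=(\delta_0-\sigma_1)*\dots*(\delta_0-\sigma_J).
\]
Say $\|\theta_1\|_1\le|s|$. If $\theta_1=0$ then $\rho=0$, so assume $\theta_1\ne0$. Then $s\neq0$.

Consider an index $j$ with $\|\theta_j\|_\infty\ge3\|\theta_1\|_\infty$. By \eqref{eq:flat}, $\mathcal Fw(t\theta_j)\ne0$ implies $\mathcal Fw(t\theta_1)=1$. Hence $(\delta_0-\sigma_1)*\sigma_j=0$, and the $j$th factor can be deleted without changing $\rho$.

Delete all such factors. Each remaining index has $\|\theta_j\|_1\le3p|s|$, so $\sigma_j$ has total variation at most $C/n$ outside $[-3p\kappa|s|,3p\kappa|s|]$. Since $3pJ\kappa<1/2$, the measure $\rho$ has total variation at most $C/n$ outside $[-|s|/2,|s|/2]$. The half-line $(-\infty,-s]$ either contains this interval or is disjoint from it. As $\rho(\R)=0$, the bound follows in both cases.
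\end{proof}

Take $b$ from Lemma \ref{lem:slope} with $A=(0,1)$, and let $T_0=(b(y_1),b(y_2))$. This is a tube by the Lipschitz bound. For $u\in(0,1)$ write $\xi=Q_x(u)$, so that $Q_{x+v}(u)=\xi+b(\xi)^\top v$. If $\|v\|_\infty<1$, the map $y\mapsto y+b(y)^\top v$ is strictly increasing. Thus $Q_{x+v}(u)\in T_0(v)$ if and only if $\xi\in I$, which gives $R(T_0)=P_x(I)$.

When all $\|v_j\|_\infty\le\kappa$, the upper endpoint of $T_S(\mathbf v)$ exceeds the lower one. Hence
\[
\one\big\{Q_{x+\sum_{j\in S}v_j}(u)\in T_S(\mathbf v)\big\}
=\sum_{a=1}^2(-1)^a\,\one\Big\{\xi-y_a+\sum_{j\in S}(\beta(u)-b_{ja})^\top v_j\le0\Big\}.
\]
If $T_j=T_0$, then $\|\beta(u)-b_{ja}\|_1=\|b(\xi)-b(y_a)\|_1\le|\xi-y_a|$. Apply Lemma \ref{lem:cancel} for $a=1,2$. It shows that the contribution of $u$ to $\Psi$ is within $C/n$ of $\one\{\xi\in I\}$. Integrating over $u$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

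Steps 1--3 hold for any $J$. They use only \eqref{eq:model} and Condition (ii).

\underline{Step 1}. We show that, with $\eta=C\sqrt{\log(n/\alpha)/n}$ and probability at least $1-\alpha$,
\begin{equation}\label{eq:unif}
\Big|\Big(\sum_i\omega_ig(Z_i)\one\{\ell_1(Z_i)<Y_i\le\ell_2(Z_i)\}\Big)^{1/2}
-\Big(\int g(z)P_{x'}\big((\ell_1(z),\ell_2(z)]\big)\Pi(dz)\Big)^{1/2}\Big|\le\eta
\end{equation}
for all $g\in\mathcal G$ and all affine $\ell_1,\ell_2$.

By Condition (ii) and a packing argument, $\mathcal X_0$ is covered by at most $1/c_0$ cubes of side $4$. The members of $\mathcal G$ take values in $[0,1]$ and are $CM$-Lipschitz in the parameter $x$. So $\mathcal G$ has a uniform $1/n$-net of size at most $n^C$. Intersections of two half-spaces in fixed dimension cut at most $n^C$ subsets from $2n$ points. In both applications of Lemma \ref{lem:vc} below we can therefore take $N_0\le n^C$.

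Let $\varphi\le1/c_0$ be the density of Lebesgue measure on $\mathcal N$ with respect to the law of $X$. Apply Lemma \ref{lem:vc} to the $Z_i$ and the functions $c_0\varphi(x')g(z)\one_E(z)$. With probability at least $1-\alpha/2$, the weights $\varphi(X_i)/n$ make \eqref{eq:weights} at most $\eta/2$. The minimizer $\omega$ then does so too.

For each $u$, the set $E_u=\{z:\ell_1(z)<Q_{x'}(u)\le\ell_2(z)\}$ belongs to $\mathcal E$. Given $Z_1,\dots,Z_n$, the sum in \eqref{eq:unif} has mean $\int_0^1\sum_i\omega_ig(Z_i)\one_{E_u}(Z_i)\,du$. The integral in \eqref{eq:unif} equals $\int_0^1\int_{E_u}g\,d\Pi\,du$. By the triangle inequality in $L^2(du)$, the square roots of these two quantities differ by at most $\eta/2$.

Finally, apply Lemma \ref{lem:vc} conditionally on $Z_1,\dots,Z_n$. Use the independent variables $(i,Y_i)$ and the functions $(i,y)\mapsto c_0n\omega_ig(Z_i)\one\{\ell_1(Z_i)<y\le\ell_2(Z_i)\}$. With probability at least $1-\alpha/2$, the square root of the sum is uniformly within $\eta/2$ of the square root of its conditional mean. This proves \eqref{eq:unif}, and we work on that event from now on.

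\underline{Step 2}. We show that for all tubes and all nonempty $S$,
\begin{equation}\label{eq:geom}
\int P_{x+\sum_{j\in S}v_j}\big(T_S(\mathbf v)\big)\prod_{j\in S}|W(v_j)|\,dv_j\le CM\sum_{j\in S}R(T_j).
\end{equation}
Fix $u$, and put $\xi=Q_x(u)$ and $r=|I|$. Let $B$ be the contribution of $u$ to the left side, and $B_j$ its contribution to $R(T_j)$. It suffices to prove $B\le CM\max_{j\in S}B_j$, and we may assume $B>0$.

Suppose that $\xi\ge(y_1+y_2)/2$. The other case is the same after reflection, with strict and weak inequalities interchanged in \eqref{eq:event}. Set
\[
s=\xi-y_2\ge-r/2,\qquad\theta_j=\beta(u)-b_{j2},\qquad e_j=b_{j2}-b_{j1},
\]
so that $\|e_j\|_1\le r$. The event defining $B$ is
\begin{equation}\label{eq:event}
-r-\sum_{j\in S}e_j^\top v_j<s+\sum_{j\in S}\theta_j^\top v_j\le0,
\end{equation}
and the event defining $B_j$ is \eqref{eq:event} with $S=\{j\}$. Let $l\in S$ maximize $\|\theta_l\|_1$, and call the maximum $\vartheta$.

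If $\vartheta=0$, then $B>0$ forces the right inequality in \eqref{eq:event} to hold. The event defining $B_l$ then holds throughout $[-1/4,1/4]^p$. So $B_l\ge c$, while $B\le C$.

Now let $\vartheta>0$. Since $B>0$, we have $s\le J\kappa\vartheta\le\vartheta/8$. On \eqref{eq:event}, the middle expression lies in $[-2r,0]$. Some coordinate of $\theta_l$ has absolute value at least $\vartheta/p$. With all other variables fixed, the corresponding coordinate of $v_l$ is thus confined to an interval of length $2pr/\vartheta$. The product form of $W$ gives
\[
B\le C\min\{1,Mr/\vartheta\}.
\]

To bound $B_l$ from below, let $V$ be uniform on $[-1/4,1/4]^p$ and put $\zeta=\theta_l^\top V/\vartheta$. Since $r+e_l^\top V\ge3r/4$,
\[
B_l\ge c\,\Prob(-3r/4<s+\vartheta\zeta<0).
\]
The density of $\zeta$ is symmetric, log-concave and supported in $[-1/4,1/4]$, and $\Prob(\zeta\ge3/16)\ge8^{-p}$. So this density is at least $c$ on $[-3/16,3/16]$. Because $s\ge-r/2$, the event in the last display contains
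\[
\{-s_+/\vartheta-r/(4\vartheta)<\zeta<-s_+/\vartheta\},
\]
where $0\le s_+/\vartheta\le1/8$. Hence $B_l\ge c\min\{1,r/\vartheta\}$. This proves \eqref{eq:geom}.

\underline{Step 3}. Taking $g(z)=G(x'-x)$ in \eqref{eq:unif} gives, for all $x$, $I$ and $T$,
\begin{equation}\label{eq:R}
\big|\hat R(T)^{1/2}-R(T)^{1/2}\big|\le\eta\le C\eps_n .
\end{equation}
The endpoints of $T_S(\mathbf v^S(z))$ are affine in $z$. Apply \eqref{eq:unif} to the positive and negative parts of $g_{x,S}/\|g_{x,S}\|_\infty$. Note that $|\sqrt{a}-\sqrt{a'}|\le\eta$ implies $|a-a'|\le2\eta\sqrt{a'}+\eta^2$. By \eqref{eq:rep}, \eqref{eq:geom} and $\|g_{x,S}\|_\infty\le CM^p$,
\[
|\hat\Psi_S-\Psi_S|\le C\eta\Big\{M^{p+1}\sum_{j\in S}R(T_j)\Big\}^{1/2}+CM^p\eta^2 .
\]
Summing over $S$, we obtain for all $x$, $I$ and all tubes
\begin{equation}\label{eq:Psi}
|\hat\Psi(T_1,\dots,T_J)-\Psi(T_1,\dots,T_J)|\le C\eps_n\Big\{\sum_{j=1}^JR(T_j)\Big\}^{1/2}+C\eps_n^2 .
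\end{equation}

\underline{Step 4}. Let $J=2$. Fix $x$ and $I$, and take $T_0$ from Proposition \ref{prop}. Write
\[
d(T)=\{\hat R(T_0)+\hat R(T)+\eps_n^2\}^{1/2}.
\]
By \eqref{eq:R}, $\{R(T_0)+R(T)\}^{1/2}\le Cd(T)$ and $|\hat R(T_0)-P_x(I)|\le C\eps_nd(T)$. Since $1/n\le\eps_n^2$, Proposition \ref{prop} and \eqref{eq:Psi} give, for every tube $T$,
\begin{equation}\label{eq:both}
|\hat\Psi(T_0,T)-\hat R(T_0)|+|\hat\Psi(T,T_0)-\hat R(T_0)|\le C\eps_nd(T).
\end{equation}
The first term shows that $D(T_0)\le C\eps_n$, and so $D(\hat T)\le C\eps_n$. Taking $T'=T_0$ in the definition of $D(\hat T)$ gives $|\hat\Psi(\hat T,T_0)-\hat R(\hat T)|\le C\eps_nd(\hat T)$. Together with the second term in \eqref{eq:both}, this yields
\[
|\hat R(\hat T)-\hat R(T_0)|\le C\eps_nd(\hat T).
\]
Put $a=\hat R(\hat T)^{1/2}$ and $a_0=\hat R(T_0)^{1/2}$. Then $|a-a_0|(a+a_0)\le C\eps_n(a+a_0+\eps_n)$. Whether $a+a_0$ exceeds $\eps_n$ or not, it follows that $|a-a_0|\le C\eps_n$. Now \eqref{eq:R} and $R(T_0)=P_x(I)$ give \eqref{eq:main}. \qed

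\subsection{Proof of Theorem \ref{thm:mode}}

In Steps 1 and 2 we work on the event \eqref{eq:main}. Let $P_x$ be unimodal about $m$ with density $f$, and write $f_I=P_x(I)/|I|$. Then
\begin{equation}\label{eq:sand}
\sqrt{f_I}-\frac{2\Delta_n}{\sqrt{|I|}}\le\sqrt{\underline f_x(I)}\le\sqrt{f_I}\le\sqrt{\overline f_x(I)}\le\sqrt{f_I}+\frac{2\Delta_n}{\sqrt{|I|}} .
\end{equation}

\underline{Step 1}. If $I\preceq I'$ and $\inf I\ge m$, monotonicity of $f$ gives $f_I\ge f_{I'}$. By \eqref{eq:sand}, such a pair does not enter the definition of $\underline m(x)$. So $\underline m(x)\le m$, and similarly $\overline m(x)\ge m$.

\underline{Step 2}. Let $t\in(\underline m(x),\overline m(x))$. The case $t=m$ is trivial, and by symmetry we may assume $t<m$. Since $t>\underline m(x)$, \eqref{eq:sand} gives
\begin{equation}\label{eq:nosig}
\sqrt{f_{I'}}-\sqrt{f_I}\le\frac{4\Delta_n}{\sqrt{\min\{|I|,|I'|\}}}\qquad\text{whenever }I\preceq I'\text{ and }\inf I\ge t .
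\end{equation}

The average $f_{(t,s]}$ is continuous in $s>t$, nondecreasing for $s\le m$, and tends to zero at infinity. It therefore attains its maximum $f_*>0$ at some $t'\ge m$. Averages over $(t',s]$ are at most $f_*$, and averages over $(s,t']\subset(t,t']$ are at least $f_*$. As $f$ is nonincreasing after $m$, we get $f\le f_*$ on $(t',\infty)$ and $f\ge f_*$ on $(m,t')$. Replacing $f$ by $f_*$ on $(t,t']$ therefore defines a probability law $\nu$ that is unimodal about $t$.

We now bound $H(P_x,\nu)$. Let $a>0$. All sets below are subsets of $(t,t']$, and null sets are ignored.

The set $\{\sqrt f<\sqrt{f_*}-a\}$ is an interval $I=(t,s]$. Applying \eqref{eq:nosig} with $I'=(t,t']$ gives $|I|\le16\Delta_n^2/a^2$.

The set $\{\sqrt f>\sqrt{f_*}+a\}$ is an interval $I'=(s_1,s_2]$. Apply \eqref{eq:nosig} with $I=(t,s_2]$, for which $f_I\le f_*$. This gives
\[
\sqrt{P_x(I')}\le\sqrt{f_*|I'|}+4\Delta_n,
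\]
and hence $|I'|\le16\Delta_n^2/a^2$. For $a=\sqrt{f_*}$ we have $f_*|I'|\le P_x(I')/4$, so the same display gives $P_x(\{f>4f_*\})\le64\Delta_n^2$.

On $\{f>4f_*\}$ we have $(\sqrt f-\sqrt{f_*})^2\le f$, and elsewhere $|\sqrt f-\sqrt{f_*}|\le\sqrt{f_*}$. Also $t'-t\le1/f_*$. Splitting the following integral at $a=\Delta_n\sqrt{f_*}$, we find
\[
H(P_x,\nu)^2\le64\Delta_n^2+\int_0^{\sqrt{f_*}}2a\min\Big\{\frac1{f_*},\frac{32\Delta_n^2}{a^2}\Big\}\,da
\le65\Delta_n^2+64\Delta_n^2\log_+\frac1{\Delta_n}.
\]
Since $\Delta_n\ge n^{-1/2}$, this is at most $100\Delta_n^2\log n$. Part (a) follows.

\underline{Step 3}. For (b), let $\nu$ be unimodal about $t$ with $H(P_x,\nu)\le\varrho/\sqrt N$. Suppose first that $t$ is its unique mode. Let $q$ be the quantile function of $\nu$, and take $b$ from Lemma \ref{lem:slope} with $A=(0,1)$. Then
\[
Q^*_{x'}(\tau)=q(\tau)+b(q(\tau))^\top(x'-x)
\]
defines a model that satisfies Assumption \ref{as} and has conditional law $\nu$ at $x$.

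In both models $Y=\xi+b(\xi)^\top(X-x)$ with $\xi$ independent of $X$. The law of $\xi$ is $P_x$ in one and $\nu$ in the other. Under either sampling scheme, the two samples are therefore within total variation distance $\sqrt N\,H(P_x,\nu)\le\varrho$. Coverage in the second model gives the claim. If the mode of $\nu$ is not unique, mix $\nu$ with a normal law centered at $t$ and let the mixing weight tend to zero. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Choose $a\in(0,1)$ with $c_2a^\gamma=c_1/2$. For $r\le r_0/2$ take $I=(m-2r,m-r]$ and $I'=(m-ar,m]$. By \eqref{eq:peak}, $\sqrt{f_{I'}}-\sqrt{f_I}\ge c_1r^\gamma/(4\sqrt L)$. This exceeds $4\Delta_n/\sqrt{ar}$ when $r$ is a sufficiently large multiple of $\eps_n^{2/(2\gamma+1)}$. Then \eqref{eq:sand} gives $\underline m(x)\ge m-2r$. The upper endpoint is treated in the same way. \qed

\subsection{Proof of Theorem \ref{thm:mix}}

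Apply Lemma \ref{lem:slope} to each interval of the partition. As in the proof of Proposition \ref{prop}, this gives one tube for each interval. Let $\mathbf T_0$ list these tubes, with repetitions if there are fewer than $K$.

Suppose that $\mathbf T_0$ occupies either the first or the last $K$ arguments of $\Psi$. For each $u$, the tube of the interval containing $u$ is then among the arguments. Lemma \ref{lem:cancel} applies as before and gives $|\Psi-P_x(I)|\le C/n$.

Let $e_*$ denote the right side of \eqref{eq:mix}. On the event \eqref{eq:unif}, inequality \eqref{eq:Psi} gives, for $C_2$ large enough,
\[
P_x(I)-e_*\le\min_{\mathbf T}\hat\Psi(\mathbf T,\mathbf T_0)\le\tilde P_x(I)\le\max_{\mathbf T}\hat\Psi(\mathbf T_0,\mathbf T)\le P_x(I)+e_* .
\]
Finally, $G$ is a symmetric probability density. Hence $R(T)\le1$, and if the densities are bounded by $L$, then $R(T)\le L\int G(v)\{|I|+(b_2-b_1)^\top v\}\,dv=L|I|$. \qed

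\subsection{Proof of Corollary \ref{cor:local}}

For a flagged triple, \eqref{eq:mix} gives $P_x(I_0)>P_x(I_\pm)$. So there are points $y_0\in I_0$ and $y_\pm\in I_\pm$ with $f(y_0)>f(y_\pm)$. The continuous density $f$ then has a local maximum in $(y_-,y_+)$.

At a peak $m$ of order $\gamma$, take $I_0=(m-r/2,m+r/2]$ and $I_\pm=I_0\pm ar$, where $c_1(a-1/2)^\gamma=2c_2$. These intervals are disjoint. If $(2a+1)r\le r_0$, then \eqref{eq:peak} gives $P_x(I_0)-P_x(I_\pm)\ge c_2r^{\gamma+1}$. Let $r=A\eps_n^{2/(2\gamma+1)}$ with $A\ge1$. Then $\eps_n\le r_0^\gamma\sqrt r$, so
\[
e(r)\le C_2(\sqrt L+r_0^\gamma)A^{-\gamma-1/2}r^{\gamma+1}.
\]
For large $A$ we get $c_2r^{\gamma+1}>4e(r)$, and the triple is flagged. \qed

\end{document}
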